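# THE BAHADUR–KIEFER BARRIER TO GAUSSIAN APPROXIMATION OF QUANTILE PROCESSES UNDER ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

For independent observations, the quantile process can be brought much closer to a Brownian bridge than it is to the empirical process. We show that this can fail under absolute regularity, however fast the coefficients decrease. For every regular bound on the coefficients, of order $k^{-q}$ with $q>1$ or smaller, we find the exact worst-case almost sure order of the uniform distance between the two processes. We construct a sequence, obeying the bound from lag three on, whose quantile process cannot be approximated to a smaller order by any bridges with the limiting covariance. For $1<q<3$ this determines the optimal rate of approximation by bridges. It also follows that no everywhere positive bound on the coefficients implies Kiefer's rate.

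KEY WORDS: absolute regularity, Bahadur–Kiefer process, quantile process, strong approximation, prediction interval.

## 1. INTRODUCTION

Our purpose is to find how closely a Gaussian process can follow the quantile process when only a bound on the mixing coefficients is known.

Let $\{X_i;\,i\in\mathbf Z\}$ be strictly stationary with continuous distribution function $F$, and put $\xi_i=F(X_i)$. Let $E_n$ be the empirical distribution function of $\xi_1,\dots,\xi_n$, with left continuous inverse $E_n^{-1}$. The empirical, quantile and Bahadur–Kiefer processes are
$$U_n(t)=n^{1/2}(E_n(t)-t),\qquad A_n(t)=n^{1/2}(E_n^{-1}(t)-t),\qquad R_n^*=U_n+A_n .$$
We write $\|\cdot\|$ for the supremum over $(0,1)$, and put $\ell_n=\log\log n$ and $d_n=(\ell_n/n)^{1/2}$. The letters $c,C$ denote positive constants whose values may change.

In the independent case, Kiefer (1970) proved that the exact almost sure order of $\|R_n^*\|$ is
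$$\kappa_n=n^{-1/4}(\log n)^{1/2}\ell_n^{1/4}.$$
Csörgő and Révész (1978) nevertheless constructed Brownian bridges with $\|A_n+B_n\|=O(n^{-1/2}\log n)$ a.s. Thus it is wasteful to approximate $U_n$ first and then pay the error $\|R_n^*\|$.

That indirect route is the one taken by Fotopoulos, Cho and Ahn (1992) for absolutely regular sequences, and by Fotopoulos and Ahn (1994) and Yu (1996) for strongly mixing ones. We ask whether it is still wasteful there. In the worst case it is not, and the obstruction is already present for 2-dependent sequences. The closest negative result we know is due to Deheuvels (1998): in the independent case, $\kappa_n$ cannot be improved if the $B_n$ must come from a single Kiefer process. We put no restriction on the joint law of the $B_n$.

To answer the question we also need the true order of $\|R_n^*\|$. Babu and Singh (1978) obtained the bound $O(n^{-1/4}\ell_n^{1/4}\log n)$ under geometric strong mixing. For coefficients $O(k^{-q})$ with $q\ge3$, Wendler (2011), improving on Yoshihara (1995) and Sun (2006), obtained
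$$R_n^*(t)=o\big(n^{-(q-1)/(4q)}(\log n)^{3/4}\ell_n^{1/2}\big)$$
at a fixed level $t$. Kulik (2007) reached $\kappa_n$ for linear processes with smooth innovations. Fotopoulos, Cho and Ahn (1992) state the rate $\kappa_n$ under absolute regularity with $q>8$; we shall see that this statement is not correct. Our formula for the order covers polynomial, geometric and faster rates alike, and it shows that the bound of Babu and Singh is sharp.

## 2. STATEMENT OF RESULTS

Let $\mathcal F_i^j$ be generated by $X_i,\dots,X_j$. The strong mixing and absolute regularity coefficients are
$$\alpha(k)=\sup_{A\in\mathcal F_k^\infty,\,B\in\mathcal F_{-\infty}^0}|P(A\cap B)-P(A)P(B)|,\qquad \beta(k)=E\sup_{A\in\mathcal F_k^\infty}|P(A\mid\mathcal F_{-\infty}^0)-P(A)|,$$
so that $\alpha(k)\le\beta(k)$. A nonincreasing sequence $a_1,a_2,\dots$ in $[0,1]$ is called a *regular rate* if, for some $q>1$ and $K_0\ge1$,
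$$a_l\le K_0(k/l)^q a_k\qquad(l\ge k\ge1).\tag{2.1}$$
For such a sequence define
$$b(u)=\min\{k\ge1:a_k\le u\},\qquad \rho_n^2=d_n\sup_{d_n\le u\le1}b(u)\{\ell_n+\log(u/d_n)\}.\tag{2.2}$$
The main examples are as follows.

| $a_k$ | order of $\rho_n$ |
|---|---|
| $k^{-q}$, $q>1$ | $n^{-(q-1)/(4q)}\,\ell_n^{(3q-1)/(4q)}$ |
| $\exp(-ck^s)$, $s>0$ | $n^{-1/4}(\log n)^{(1+1/s)/2}\,\ell_n^{1/4}$ |
| $0$ for large $k$ | $\kappa_n$ |

A *bridge* is a centered Gaussian process with covariance
$$\Gamma(s,t)=\sum_{k\in\mathbf Z}\operatorname{Cov}(1\{\xi_0\le s\},1\{\xi_k\le t\})=\lim_n EU_n(s)U_n(t).$$
Bridges may be defined on any extension of the probability space.

**THEOREM 1.** *Let $(a_k)$ be a regular rate, and suppose that $\alpha(k)\le Ca_k$ for large $k$. Then $\|R_n^*\|=O(\rho_n)$ a.s.*

*Suppose also that $F$ is twice differentiable in the interior of its supporting interval, with density $f$ bounded away from zero and $f'$ bounded there. Then the sample quantile function $F_n^{-1}$ satisfies*
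$$\|n^{1/2}f(F^{-1})(F_n^{-1}-F^{-1})-A_n\|=o(\rho_n)\quad\text{a.s.}$$

For polynomial rates the power of $n$ is Wendler's. The bound is now uniform in $t$, holds for all $q>1$, and contains no power of $\log n$. The next theorem is our main result.

**THEOREM 2.** *For every regular rate $(a_k)$ there is a strictly stationary sequence, with uniform marginals and absolutely continuous finite-dimensional distributions, such that $\beta(k)\le a_k$ for all $k\ge3$ and, for some $c>0$,*

i) $\displaystyle\limsup_n\|R_n^*\|/\rho_n\ge c$ *a.s.;*

ii) $\displaystyle\limsup_n\|A_n+B_n\|/\rho_n\ge c$ *a.s., for every sequence of bridges $B_n$.*

When $a_k\equiv0$, this sequence is 2-dependent and cannot be approximated by bridges to within $o(\kappa_n)$. When $a_k$ is geometric, it attains the bound of Babu and Singh.

**COROLLARY 1.** *Let $(c_k)$ be any nonincreasing sequence of positive numbers. There is a strictly stationary sequence with uniform marginals and $\beta(k)\le c_k$ for $k\ge3$, for which $\limsup\|R_n^*\|/\kappa_n=\infty$ a.s.*

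Thus no mixing rate short of $m$-dependence guarantees Kiefer's rate. In particular, Lemma 4 and Theorem 1 of Fotopoulos, Cho and Ahn (1992) need a further hypothesis. Their Lemma 1 uses the variance of a single summand, whereas the variance per observation of the count in an interval of length $d$ can be of order $d\,b(d)$.

**COROLLARY 2.** *If $\beta(k)=O(k^{-q})$ with $1<q<3$, there are bridges such that*
$$\|A_n+B_n\|=O\big(n^{-(q-1)/(4q)}\,\ell_n^{(3q-1)/(4q)}\big)\quad\text{a.s.}$$
*For some sequence in this class, no choice of bridges allows $O$ to be replaced by $o$.*

For $q\ge3$ we prove only the lower bound on approximation by bridges. By Theorem 1, it is matched whenever $U_n$ itself can be approximated to within $O(\rho_n)$.

The last theorem shows that the obstruction belongs to the quantile process, and that changing the covariance need not remove it.

**THEOREM 3.** *There is a strictly stationary 2-dependent sequence with uniform marginals such that*

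i) *$\|U_n-B_n\|=O_P(n^{-1/2}\log n)$ for suitable bridges $B_n$;*

ii) *for any Gaussian processes $Z_n$, whatever their means and covariances, there is no subsequence along which $n^{1/4}\|A_n-Z_n\|\to0$ in probability.*

## 3. APPLICATIONS IN PREDICTION

Fix $0<\gamma<1$. The model-free procedure of Butler (1982) and Cho and Miller (1987) uses the data to select one of the intervals $[F_n^{-1}(\delta),F_n^{-1}(\delta+\gamma)]$, $0<\delta<1-\gamma$. The content of such an interval is the conditional probability that it covers an independent observation. It equals
$$C_n(\delta)=\gamma+n^{-1/2}\{A_n(\delta+\gamma)-A_n(\delta)\}.$$
For a process $Z$, put
$$e_n(Z)=\sup_\delta\big|C_n(\delta)-\gamma+n^{-1/2}\{Z(\delta+\gamma)-Z(\delta)\}\big|.$$

**COROLLARY 3.** *Under the mixing assumption of Theorem 1, $e_n(U_n)=O(n^{-1/2}\rho_n)$ a.s. The sequence in Theorem 2 can be chosen so that $\limsup n^{1/2}e_n(Z_n)/\rho_n>0$ a.s., both for $Z_n=U_n$ and for every sequence of bridges $Z_n$.*

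The first bound applies to every data-driven choice of $\delta$ and requires only that $F$ be continuous. In the example behind the second, the Gaussian approximation assigns exactly the same content to infinitely many of the intervals. Their true contents differ by order $n^{-1/2}\rho_n$ infinitely often.

## 4. PROOFS

The argument has four parts.

i) We bound the oscillation of $U_n$, using the fact that only a few intervals can have a large variance (Lemmas 1–3).

ii) We show that $A_n$ is essentially $-U_n$ read at a randomly displaced point (Lemma 4).

iii) We construct a sequence for which every bridge has identical increments on two separate zones (Lemma 5).

iv) We show that unequal displacements in the two zones make $A_n$ violate this identity by order $\rho_n$ (Lemma 6).

The use of random signs in Lemma 1 is due to Rio (2017), and the blocking in Lemma 3 is modelled on his proof of the Fuk–Nagaev inequality. The displacement in Lemma 4 is classical in the independent case; see Deheuvels and Mason (1990). Long stays near exceptional values are a familiar source of extremal examples; see Doukhan, Massart and Rio (1994).

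In Lemmas 1–4 the mixing assumption of Theorem 1 is in force. For an interval $I\subset[0,1]$, put
$$G_n(I)=\sum_{i\le n}(1_I(\xi_i)-|I|).$$
Let $\theta=(q-1)/(4q)$. Condition (2.1) gives, for $0<\lambda,u\le1$,
$$b(\lambda u)\le C\lambda^{-1/q}b(u),\qquad b(u)\le Cu^{-1/q},\qquad \sum_k\min(a_k,u)\le Cu\,b(u).\tag{4.1}$$
For the first inequality, apply (2.1) with $k=b(u)$ and $l=\lceil(K_0/\lambda)^{1/q}k\rceil$. The second follows because $b(1)=1$. For the third, split the sum at $b(u)$.

Define
$$\psi_n(\delta)=\delta\sup_{\delta\le u\le1}b(u)\{\ell_n+\log(u/\delta)\},$$
so that $\psi_n(d_n)=\rho_n^2$ and $\psi_n(1)=\ell_n$. Comparing $u$ with $\min(1,u/\lambda)$ and using (4.1), we get, when $\ell_n\ge1$,
$$\psi_n(\lambda\delta)\le C\lambda^{1-1/q}(1+\log(1/\lambda))\psi_n(\delta)\le C\lambda^{2\theta}\psi_n(\delta).\tag{4.2}$$
In particular $n^{-1/4}\le\rho_n\to0$.

**LEMMA 1.** *If $I_1,\dots,I_j$ are disjoint intervals of total length $u$, then $\sum_i\operatorname{Var}G_m(I_i)\le Cm\,u\,b(u)$. In particular, $\operatorname{Var}G_m(I)\le Cm$ for every interval $I$.*

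PROOF. Let $g=\sum\varepsilon_i1_{I_i}$, with independent random signs $\varepsilon_i$. The sum of the variances is the average, over the signs, of $\operatorname{Var}\sum_{h\le m}g(\xi_h)$. For fixed signs,
$$|\operatorname{Cov}(g(\xi_0),g(\xi_k))|\le\min(4\alpha(k),2u).$$
Now apply (4.1). ∎

**LEMMA 2.** *Let $Y_1,\dots,Y_j$ be $\mathcal F_m^\infty$-measurable, with $\sum|Y_i|\le H$. Then*
$$E\max_i|E(Y_i\mid\mathcal F_{-\infty}^0)-EY_i|\le4H\alpha(m).$$

PROOF. For real numbers $z_i$, Jensen's inequality gives $\max|z_i|\le E_\varepsilon|\sum\varepsilon_iz_i|$. For fixed signs, put $Y=\sum\varepsilon_iY_i$. Then $E|E(Y\mid\mathcal F_{-\infty}^0)-EY|$ is the covariance of $Y$ with an $\mathcal F_{-\infty}^0$-measurable sign, so it is at most $4H\alpha(m)$. ∎

Let $\omega_n(\delta)=n^{-1/2}\sup_{|I|\le\delta}|G_n(I)|$, where single points count as intervals.

**LEMMA 3.** *Almost surely, for all large $n$ and all $0<\delta\le1$,*
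$$\omega_n(\delta)\le C\psi_n(\delta)^{1/2}+C\rho_n/\log n .\tag{4.3}$$
*Consequently $\|U_n\|=O(\ell_n^{1/2})$, $\omega_n(Cd_n)=O(\rho_n)$, and $\omega_n(\delta_n)=o(\rho_n)$ whenever $\delta_n=o(d_n)$.*

PROOF. Let $N=2^k$ and $N/2<n\le N$. Put
$$b=b(d_N),\qquad x=(Nd_Nb\,\ell_N)^{1/2},\qquad y=x/k^2,\qquad m=\lfloor x/k^3\rfloor .$$
By (4.1), $x\le Cn^{1/2}\rho_n$ and $x/b\ge cN^\theta$. Hence $b\le m\le N$ for large $k$. By (2.1), $a_m\le K_0(b/m)^qd_N$, and so
$$Na_m/x\le Ck^{3q}(b/x)^{q-1}\le Ck^{3q}N^{-\theta(q-1)}.\tag{4.4}$$

Let $\mathcal D$ consist of the dyadic intervals of lengths $1,1/2,\dots,1/N$. Put $v(I)=m^{-1}\operatorname{Var}G_m(I)$. Among the intervals of a given length, let $j(I)$ be the rank of $I$ in decreasing order of $v$. Lemma 1, applied to the first $j(I)$ of them, gives
$$v(I)\le C|I|\,b(j(I)|I|).\tag{4.5}$$

For $h\le N/m$, let $Y_h(I)=G_{hm}(I)-G_{(h-1)m}(I)$. Write $E_h'$ for conditional expectation given $\mathcal F_{-\infty}^{(h-2)m}$, and set
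$$\Delta_1=\sum_h\max_{I\in\mathcal D}|E_h'Y_h(I)|,\qquad \Delta_2=\sum_h\max_{I\in\mathcal D}|E_h'Y_h(I)^2-mv(I)|.$$
We have $|Y_h(I)|\le m$ and $\sum_{I\in\mathcal D}|Y_h(I)|\le2(k+1)m$. Lemma 2 therefore gives
$$E\Delta_1\le CkNa_m,\qquad E\Delta_2\le CkNma_m.$$
By (4.4) and the Borel–Cantelli lemma, a.s. $\Delta_1\le y$ and $\Delta_2\le my$ for all large $k$.

The variables $Y_h(I)-E_h'Y_h(I)$ are martingale differences along odd $h$, and also along even $h$. They are bounded by $2m$. On $\{\Delta_2\le my\}$, their conditional variances sum to at most $V=Nv(I)+my$. By the inequality of Freedman (1975), the probability that the conditional variances sum to at most $V$ while one of the two martingales exceeds $2(V\lambda)^{1/2}+4m\lambda$ in absolute value is at most $4e^{-\lambda}$.

Take $\lambda=\lambda(I)=4\log k+2\log j(I)$, which is at most $Ck$. The sum of $e^{-\lambda(I)}$ over $\mathcal D$ is $O(k^{-3})$. The incomplete last block contributes at most $m$. Hence, a.s. for large $k$, all $I\in\mathcal D$ and all $N/2<n\le N$,
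$$|G_n(I)|\le C(Nv(I)\lambda(I))^{1/2}+Cy\le Cn^{1/2}\{\psi_n(|I|)^{1/2}+\rho_n/k^2\},$$
where the last step uses (4.5).

An interval of length at most $\delta$ is a disjoint union of members of $\mathcal D$, at most two of each length, and at most two fragments of cells of length $1/N$. Sum the last bound over the members of $\mathcal D$, using (4.2). For a fragment $I'$ of a cell $I$, monotonicity gives $|G_n(I')|\le|G_n(I)|+1$, and this is at most $Cn^{1/2}\rho_n/k$ by (4.2). This proves (4.3). The consequences follow from (4.2) and the subadditivity of $\omega_n$. ∎

We set $U_n=0$ outside $[0,1]$.

**LEMMA 4.** *Almost surely $\|R_n^*\|=O(\rho_n)$, and*
$$A_n(t)=-U_n(x)+o(\rho_n)\tag{4.6}$$
*uniformly over $0<t<1$ and $|x-(2t-E_n(t))|\le1/n$.*

PROOF. Put $s=E_n^{-1}(t)$. Since $E_n(s-)\le t\le E_n(s)$,
$$|A_n(t)+U_n(s)|=n^{1/2}(E_n(s)-t)\le\omega_n(0)=o(\rho_n).$$
By Lemma 3 it follows that $|s-t|=O(d_n)$, and then that $R_n^*(t)=U_n(t)-U_n(s)+o(\rho_n)=O(\rho_n)$. Thus
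$$s-(2t-E_n(t))=n^{-1/2}R_n^*(t)=o(d_n),$$
and Lemma 3 gives $U_n(s)-U_n(x)=o(\rho_n)$. All these estimates are uniform. ∎

We now construct the sequence for Theorem 2. Fix $\gamma\in(0,1)$, put $\tau=\min(\gamma,1-\gamma)/4$, and choose $r_0$ with $2^{1-r_0}\le\tau$. For $r\ge r_0$, let
$$u_r=2^{4-r},\qquad L_r=\max(1,\lfloor b(u_r)/4\rfloor),$$
so that $b(u_r)/8\le L_r\le b(u_r)$.

Independently at each time $j\in\mathbf Z$, a *spell of type $r$* starts with probability $2^{-r}/L_r$, and with the remaining probability no spell starts. A spell of type $r$ covers the times $j,\dots,j+2L_r-1$. It is *active* if no earlier spell, active or not, covers $j$. Active spells are disjoint. The probability $\sigma$ that no earlier spell covers a given time is at least $1-\sum_r2^{1-r}\ge3/4$.

Put
$$I_r=(\tau+\sigma2^{-r},\,\tau+\sigma2^{1-r}],\qquad Z=\bigcup_{r\ge r_0}I_r\subset(\tau,2\tau].$$
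Cut $I_r$ into $2^{4r}$ equal half-open *bins*. Each spell of type $r$ chooses one bin of $I_r$ uniformly. During an active spell, the observations $\xi_i$ fall alternately in its bin and in that bin translated by $\gamma$, beginning with the former. At every other time $\xi_i$ falls in $(0,1)\setminus(Z\cup(Z+\gamma))$. In each case its position in the prescribed set is uniform and independent of everything else.

The choices made at time $j$ (type, bin and relative position) form an i.i.d. sequence of *labels*, and $\xi_i$ is a function of the labels up to time $i$. Let $\mathcal T$ be the countable set of endpoints of bins, and let $t^*$ be the right endpoint of $Z$. For $t\in\mathcal T$ and a function $z$, define
$$\Lambda_tz=z(t+\gamma)-z(t)-z(t^*+\gamma)+z(t^*).$$

**LEMMA 5.** *The sequence is strictly stationary, with uniform marginals and absolutely continuous finite-dimensional distributions, and $\beta(k)\le a_k$ for $k\ge3$. Moreover, for every bridge $B$, almost surely*
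$$|\Lambda_tU_n|\le n^{-1/2}\quad\text{and}\quad\Lambda_tB=0\qquad\text{for all }t\in\mathcal T.\tag{4.7}$$

PROOF. Each of the events $\xi_i\in I_r$ and $\xi_i\in I_r+\gamma$ has probability $\sigma L_r\cdot2^{-r}/L_r=|I_r|$. Hence the marginals are uniform. Given the spells and their bins, the observations are independent and have densities. This gives absolute continuity.

Let $\phi(h)$ be the probability that time $h\ge1$ is covered by a spell starting at a time $\le0$. It is nonincreasing, and
$$\phi(h)\le\sum_{r:\,2L_r>h}2^{1-r}.$$
Let $k\ge3$ and $h=\lceil k/2\rceil$. If $2L_r>h$, then $L_r\ge2$ and $b(u_r)\ge4L_r>k$, so that $u_r<a_k$. Hence $\phi(h)\le a_k/4$.

Outside an event of probability $\phi(h)+\phi(k-h+1)\le2\phi(h)$, no spell starting at a time $\le0$ covers $h$, and no spell starting before $h$ covers $k$. In that case every spell covering a time $\ge k$ starts at or after $h$, and the labels at positive times decide whether it is active. Now replace the labels at times $\le0$ by an independent copy. The new $(\xi_i)_{i\ge k}$ is independent of the original past, and it differs from the original $(\xi_i)_{i\ge k}$ with probability at most $4\phi(h)$. Thus $\beta(k)\le a_k$.

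For $I=(t,t^*]$ we have $1_I(\xi_i)=1_{I+\gamma}(\xi_{i+1})$. Therefore $n^{1/2}\Lambda_tU_n=G_n(I)-G_n(I+\gamma)$ telescopes and is bounded by one. Finally, $E(\Lambda_tB)^2=\lim E(\Lambda_tU_n)^2=0$. ∎

We shall need the following consequence of Stirling's formula. If $Y$ is binomial $(N,p)$ with $1/4\le p\le3/4$, $N$ is large and $0\le z\le N/16$, then for either sign
$$P\{z\le\pm(Y-Np)\le z+N^{1/2}\}\ge c\exp(-Cz^2/N).\tag{4.8}$$

**LEMMA 6.** *For the sequence just constructed there is $c>0$ such that*
$$\limsup_n\rho_n^{-1}\sup_{t\in\mathcal T}|\Lambda_tA_n|\ge c\quad\text{a.s.}$$

PROOF. Let $n=2^k$, and let $0<\varepsilon\le1/100$ be fixed later. In the estimates below, $c$ and $C$ do not depend on $\varepsilon$, and $n$ is large depending on $\varepsilon$.

*Choice of scales.* Restricting the supremum in (2.2) to $u\le d_n^{1/2}$ loses at most a factor two. So we may choose $u\in[d_n,d_n^{1/2}]$ with
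$$d_nb(u)\{\ell_n+\log(u/d_n)\}\ge\rho_n^2/4.$$
Choose $r$ with $u/2<u_r\le u$, and put $L=L_r$. Then $r\to\infty$, and the bins of $I_r$ have length at most $1/n$.

Choose $w\in(\varepsilon d_n/2,\varepsilon d_n]$ such that $w/\sigma$ is a power of two. Then $M=|I_r|/(2w)$ is an integer, and $u/d_n\le M\le n$. Cut $I_r$ into the intervals $(t_j-w/2,t_j+3w/2]$, $1\le j\le M$, and let
$$J_j=(t_j+w/2,\;t_j+3w/2].$$
The points $t_j$ and the endpoints of the $J_j$ belong to $\mathcal T$. By (4.1), $nw/L\ge c\varepsilon n^{2\theta}$. Set
$$\eta^2=\varepsilon^2wL(\ell_n+\log M),\qquad\text{so that}\qquad\eta^2\ge\varepsilon^3\rho_n^2/64.$$

Let $x_n(t)=2t-E_n(t)$, rounded down to an endpoint of a bin or translated bin if it lies in $I_r\cup(I_r+\gamma)$. Put $\tilde A_n(t)=-U_n(x_n(t))$. By Lemmas 4 and 5, $\|A_n-\tilde A_n\|=o(\rho_n)$ a.s. It is therefore enough to prove that, almost surely, infinitely many of the events
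$$\mathcal E_k=\{\max_j|\Lambda_{t_j}\tilde A_n|\ge\eta\}$$
occur.

*Conditioning.* Call a spell *free* if it is active, lies entirely in the time interval $(n/2,n]$, and has its bin in one of the $J_j$. Let $N_j$ be the number of free spells belonging to $J_j$. Let $\nu$ be the number of $i\in(n/2,n]$ with $\xi_i\in O\cup(O+\gamma)$, where $O=(3\tau,4\tau]$. Let $S$ be the number of these observations that lie in $O$.

Let $\mathcal H_k$ be generated by the labels up to time $2^k$. Let $\mathcal G$ record the same information, with two exceptions. For a free spell, it records the index $j$ but not the bin. For each of the $\nu$ observations above, it records only that the observation lies in $O\cup(O+\gamma)$. Then $\mathcal H_{k-1}\subset\mathcal G$. Given $\mathcal G$, the variable $S$ is binomial $(\nu,1/2)$, the bin of each free spell is uniform in its $J_j$, and all these variables are independent.

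Suppose $x\in(0,3\tau]$ is interior to none of the $J_j$. Then $E_n(x)$ and $nE_n(x+\gamma)-S$ are $\mathcal G$-measurable. If instead $x\in J_j\cap\mathcal T$, then
$$nE_n(x+\gamma)=S+LK_j(x)+(\text{a }\mathcal G\text{-measurable term}),\tag{4.9}$$
where $K_j(x)$ counts the free spells of $J_j$ whose bins lie to the left of $x$.

*A likely event.* Consider the conditions
$$|E_n(t)-t|\le w/10,\qquad |E(E_n(t+\gamma)\mid\mathcal G)-t-\gamma|\le w/10.\tag{4.10}$$
Call $j$ *good* if (4.10) holds at $t=t_j$ and $LN_j\ge nw/4$.

The number of $i\in(n/2,n]$ with $\xi_i\in J_j$ has mean $nw/2$ and differs from $LN_j$ by at most $2L=o(nw)$. Lemma 1 and the inequalities of Jensen and Chebyshev therefore show that a given $j$ fails to be good with probability at most $C/(nw^2)$. This tends to zero. The same bound applies to the failure of (4.10) at $t^*$. Also $\nu/n\to\tau$ in probability.

Let $D_k\in\mathcal G$ be the event that at least $M/2$ indices are good, that (4.10) holds at $t^*$, and that $\nu\ge\tau n/2$. By Markov's inequality, $P(D_k)\to1$.

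*A displacement in one zone only.* Let $W=\{0.9nw\le\nu/2-S\le1.1nw\}$. On $D_k$, (4.8) gives
$$P(W\mid\mathcal G)\ge c\exp(-C\varepsilon^2\ell_n).\tag{4.11}$$
Work now on $D_k\cap W$, and let $j$ be good. The four points at which $\Lambda_{t_j}\tilde A_n$ evaluates $U_n$ are $\sigma(\mathcal G,S)$-measurable, and they are located as follows.

- The point $x_n(t_j)$ is within $w/2$ of $t_j$.
- The points $x_n(t^*)$ and $x_n(t^*+\gamma)-\gamma$ are within $2w$ of $t^*$, and so lie outside $I_r$.
- Before rounding, $x_n(t_j+\gamma)-\gamma$ lies in $[t_j+0.8w,t_j+1.2w]$. After rounding it lies in the middle half of $J_j$.

Only the last point involves the bins of the free spells. By (4.9),
$$\Lambda_{t_j}\tilde A_n=\Theta_j-n^{-1/2}LK_j,$$
where $\Theta_j$ is $\sigma(\mathcal G,S)$-measurable. Given $(\mathcal G,S)$, the $K_j$ are independent binomial $(N_j,p_j)$ variables with $1/4\le p_j\le3/4$.

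Apply (4.8) with $z=n^{1/2}\eta/L$, using the tail that points away from $n^{1/2}\Theta_j/L$. This is permitted because
$$(z/N_j)^2\le16\eta^2/(nw^2)\le CL\log n/(nw)\to0 .$$
Since $z^2/N_j\le4\varepsilon^2(\ell_n+\log M)$, we obtain
$$P(|\Lambda_{t_j}\tilde A_n|\ge\eta\mid\mathcal G,S)\ge p:=c\exp\{-C\varepsilon^2(\ell_n+\log M)\}.$$
Fix $\varepsilon$ so small that $C\varepsilon^2\le1/2$, both here and in (4.11). By conditional independence, on $D_k\cap W$,
$$P(\mathcal E_k\mid\mathcal G,S)\ge1-(1-p)^{M/2}\ge\tfrac12\min(1,pM/2)\ge ce^{-\ell_n/2}.$$
Combining this with (4.11), we get $P(\mathcal E_k\mid\mathcal G)\ge ce^{-\ell_n}\ge c/k$ on $D_k$.

*Conclusion.* It follows that
$$P(\mathcal E_k\mid\mathcal H_{k-1})\ge ck^{-1}P(D_k\mid\mathcal H_{k-1}).$$
Because $P(D_k)\to1$, the sums $\sum_{K<k\le2K}k^{-1}P(D_k\mid\mathcal H_{k-1})$ converge to $\log2$ in $L^1$, and hence a.s. along a subsequence. Thus $\sum_kP(\mathcal E_k\mid\mathcal H_{k-1})=\infty$ a.s. Since $\mathcal E_k\in\mathcal H_k$, Lévy's conditional Borel–Cantelli lemma completes the proof. ∎

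PROOF OF THEOREM 1. The first assertion is contained in Lemma 4. Under the additional assumptions, $f$ and $(F^{-1})''$ are bounded. Also $F_n^{-1}=F^{-1}\circ E_n^{-1}$ a.s. By Taylor's formula and Lemmas 3 and 4, the norm in the second assertion is
$$O(n^{-1/2}\|A_n\|^2)=O(n^{-1/2}\ell_n)=o(\rho_n).\qquad∎$$

PROOF OF THEOREM 2. Take the sequence constructed above. By (4.7), almost surely, for all $n$,
$$4\|A_n+B_n\|\ge\sup_{t\in\mathcal T}|\Lambda_tA_n|,\qquad 4\|R_n^*\|\ge\sup_{t\in\mathcal T}|\Lambda_tA_n|-n^{-1/2}.$$
Now apply Lemma 6. ∎

PROOF OF COROLLARY 1. The rate $a_k=k^{-2}\min(1,c_k)$ is regular. It is positive, so $b(u)\to\infty$ as $u\to0$. Taking $u=d_n^{1/2}$ in (2.2) gives $\rho_n^2/\kappa_n^2\ge c\,b(d_n^{1/2})\to\infty$. Apply Theorem 2. ∎

PROOF OF COROLLARY 2. Dedecker, Merlevède and Rio (2014) proved the following. If $\beta(k)=O(k^{1-p})$ with $2<p\le3$, then on an extension of the space there are bridges with
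$$\|U_n-B_n\|=O\big(n^{1/p-1/2}(\log n)^C\big)\quad\text{a.s.}$$
Take $p=\min(q+1,3)$. For $1<q<3$ we have $1/2-1/p>(q-1)/(4q)$, so this error is $o(\rho_n)$. Since $A_n+B_n=R_n^*-(U_n-B_n)$, Theorem 1 gives the upper bound. Theorem 2 shows that it cannot be improved. ∎

PROOF OF COROLLARY 3. We have $n^{1/2}e_n(U_n)\le2\|R_n^*\|$, which gives the first assertion. For the second, carry out the construction with the given $\gamma$. Then
$$2n^{1/2}e_n(Z_n)\ge\sup_{t\in\mathcal T}|\Lambda_t(A_n+Z_n)|,$$
and (4.7) and Lemma 6 apply. ∎

PROOF OF THEOREM 3. Let $\varepsilon_j$ be independent fair bits. Whenever $(\varepsilon_{j-1},\varepsilon_j)=(0,1)$, form a *pair* by setting $\xi_j=Y_j$ and $\xi_{j+1}=Y_j+1/2$. Here the $Y_j$ are independent and uniform on $(0,1/4]$. Pairs cannot overlap. All other observations are *singles*, independent and uniform on $(1/4,1/2]\cup(3/4,1]$. This sequence is strictly stationary and 2-dependent, with uniform marginals.

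Let $N$ and $N'$ count the complete pairs and the singles among the first $n$ observations. Then $|n-2N-N'|\le2$. Up to a bounded error, $2N$ is the number of changes in $\varepsilon_0,\dots,\varepsilon_n$, which is binomial $(n,1/2)$.

i) Let $H_1$ and $H_2$ be the distribution functions of $Y_j$ and of a single. Uniformly in $t$,
$$\begin{aligned}n^{1/2}U_n(t)={}&(N-n/4)\{H_1(t)+H_1(t-\tfrac12)-2H_2(t)\}\\&+N^{1/2}\{e(H_1(t))+e(H_1(t-\tfrac12))\}+N'^{1/2}e'(H_2(t))+O(1).\end{aligned}$$
Given the bits, $e$ and $e'$ are independent uniform empirical processes of i.i.d. samples of sizes $N$ and $N'$.

We use the theorems of Komlós, Major and Tusnády (1975). They allow us to write $N-n/4=n^{1/2}\zeta/4+O_P(\log n)$, with $\zeta$ standard normal. Applied conditionally, they also place $e$ and $e'$ within $O_P(n^{-1/2}\log n)$ of two independent standard Brownian bridges, independent of the bits and of $\zeta$. Moreover $N^{1/2}=n^{1/2}/2+O_P(1)$ and $N'^{1/2}=(n/2)^{1/2}+O_P(1)$.

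Thus $U_n$ is within $O_P(n^{-1/2}\log n)$ of a centered Gaussian process whose law does not depend on $n$. By the central limit theorem for $m$-dependent variables, its covariance is $\Gamma$.

ii) Let $S$ count the singles in $(1/4,1/2]$ among the first $n$ observations, and put $D=n/2-N-S$. Then $D=N'/2-S+O(1)$, so $n^{-1/2}D$ converges in law to $8^{-1/2}\zeta$.

Let $Y_{(1)}<\dots<Y_{(N)}$ be the ordered first members of the complete pairs. For fixed $t\in(0,1/4)$, counting the observations below each quantile gives
$$E_n^{-1}(t)=Y_{(\lfloor nt\rfloor)}+O_P(1/n),\qquad E_n^{-1}(t+\tfrac12)=\tfrac12+Y_{(\lfloor nt+D\rfloor)}+O_P(1/n).$$
Given $(N,D)$, we may represent $Y_{(i)}$ as $\Sigma_i/(4\Sigma_{N+1})$, where the $\Sigma_i$ are partial sums of independent standard exponential variables. Note that $4\Sigma_{N+1}/n\to1$ in probability.

Put $\Lambda z=z(7/12)-z(1/12)-z(2/3)+z(1/6)$. With probability tending to one, and up to an error $O_P(n^{-1/2})$, the variable $\Lambda A_n$ equals $n^{1/2}/(4\Sigma_{N+1})$ times the difference of two independent sums of $|D|+O(1)$ exponential variables. As in the limit law of Kiefer (1967), the conditional central limit theorem now gives
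$$n^{1/4}\Lambda A_n\longrightarrow2^{-1/4}|\zeta|^{1/2}\zeta'\quad\text{in law},$$
with $\zeta,\zeta'$ independent and standard normal. This limit has kurtosis $3\pi/2$, so it is not Gaussian.

If $n^{1/4}\|A_n-Z_n\|\to0$ in probability along a subsequence, the Gaussian variables $n^{1/4}\Lambda Z_n$ would converge to this limit along it. That is impossible. ∎
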